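# Exact Distributional Shrinkage: Universal Denoising without Bias Begins in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $X\in\mathbb R^d$ is observed as $Y=X+\sigma Z$. About the independent noise $Z$ we know only that it is centered with identity covariance. Liang's universal denoisers recover $P_X$ from $P_Y$ up to a bias of order $\sigma^4$ or $\sigma^6$. We show that, for generic smooth compactly supported signals, the bias can be removed altogether if and only if $d\ge3$. In these dimensions one procedure recovers $P_X$ exactly under every noise law, once $\sigma$ is below a threshold given by the first Fourier zero of the signal. For $d\le2$ no procedure does so at any noise level.

For almost every density in an explicit open class on a cube, we also construct an estimator that is consistent uniformly over all noise laws of small level when $d\ge3$. Under ordinary smooth noise it attains the minimax rate of deconvolution with *known* noise.

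## 1 Introduction

Consider a signal $X\in\mathbb R^d$ observed through independent additive noise,
$$Y=X+\sigma Z .$$
The level $\sigma\in(0,1]$ is known. The noise is centered with identity covariance, and its law is otherwise arbitrary. As in Liang [Lia25a], the object to recover is the distribution $P_X$. A denoiser $\mathbf T$ is *universal* if it is built from $P_Y$ and $\sigma$ alone, and its error is the discrepancy between $\mathbf T\sharp P_Y$ and $P_X$.

Let $p,q$ be the densities of $X,Y$. For symmetric noise with enough moments, [Lia25a] shows that $\mathbf T_1(y)=y+\frac{\sigma^2}2\nabla\log q(y)$ has error $O(\sigma^4)$. A further correction reaches $O(\sigma^6)$ when the fourth moments of $Z$ are Gaussian. These errors persist with unlimited data, and that paper regards exact recovery as out of reach while the noise law is unknown.

Our main message is that whether such a bias is necessary depends on the dimension.

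| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Fourier zeros of a generic signal | none | isolated points | a $(d-2)$-manifold |
| Exact recovery under every noise of small level | no | no | **yes** |
| Minimax risk over all noise laws, $n$ samples | bounded below | bounded below | between two powers of $1/\log n$ |

**Shrinkage by Expansion.** Score-based denoisers expand $q$ in powers of $\sigma$. Each order involves another moment of $Z$, so the expansion must stop at the first unknown moment.

**Shrinkage by Zeros.** We use a feature of $q$ that the noise cannot alter. With $\psi(\xi)=\mathbb Ee^{\mathrm i\sigma\xi\cdot Z}$,
$$\hat q=\hat p\,\psi,\qquad \|\nabla\psi\|\le\sigma,\qquad |\psi(\xi)|\ge1-\tfrac12\sigma^2\|\xi\|^2 .\tag{1}$$
Hence $\hat q$ and $\hat p$ have the same zeros in the ball $\|\xi\|\le1/\sigma$. Since $\hat p$ is complex-valued, these zeros typically have codimension two. For $d\le2$ they carry finitely many numbers. For $d\ge3$ they form curves or surfaces, and we show that a small piece, together with the direction of $\nabla\hat p$ along it, determines a generic signal.

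**On the Noise Level.** Exact recovery holds at a fixed $\sigma$, namely whenever $\sigma<1/\rho(p)$, where $\rho(p)$ is the distance from the origin to the zeros of $\hat p$. This threshold is sharp up to a factor depending only on $d$.

**Notations.** Let $Q=[-\frac12,\frac12]^d$, $\hat u(\xi)=\int e^{\mathrm i\xi\cdot x}u(x)\,dx$, and $\Gamma(p)=\{\xi\in\mathbb R^d:\hat p(\xi)=0\}$. A *vortex* of a function $\mathbb R^d\to\mathbb C$ is a zero at which the differential is onto $\mathbb C$. For $a,b\in\mathbb C^d$, $a\wedge b$ is the matrix $(a_ib_j-a_jb_i)$. We write $\phi_\sigma$ for the law of $\sigma Z$ when $Z\sim\phi$. Constants $c,C$ may change from line to line.

**Organization.** Section 2 reviews earlier work, and Section 3 introduces the denoisers and assumptions. Section 4 treats exact recovery, Section 5 finite samples, and Section 6 examples. Appendix A proves the theorems, using lemmas from Appendix B.

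## 2 Relations to the Literature

Denoising toward a distribution is studied in [GS24, Hyv24, BB25, Lia25a, Lia25b]. Of these, only [Lia25a] treats the noise law as unknown, and its guarantees are expansions in $\sigma$.

Classical deconvolution assumes a known noise law [Fan91], a sample of the noise [Joh09], or replicated measurements [Kot67]. Two approaches need none of these, but both constrain the structure of the noise.

- If the noise is symmetric, the phase of $\hat p$ is observed. This was exploited by Hayes, Lim and Oppenheim [HLO80] and by Delaigle and Hall [DH16].
- Gassiat, Le Corff and Lehéricy [GLL22], the closest statistical work, assume that the noise splits into two independent blocks and that the corresponding signal blocks are dependent. They prove identifiability with logarithmic rates, and ask whether noise-dependent rates can be recovered.

We assume neither symmetry nor independent blocks. We obtain noise-dependent rates on the signal class of Section 5.

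Using Fourier zeros for blind deconvolution is an idea from imaging. Lane and Bates [LB87] separate the complex zero sets of two compactly supported factors, and [CFLP96] reconstructs images from real point zeros. Here $\psi$ may be only twice differentiable and may vanish outside a ball, so complex zeros and unique factorization of $\hat q$ are unavailable. Vortices are the wave dislocations of [NB74]. Category arguments for convolution factors go back to [PRV62], and Lemma 4 is a version of the sampling theorem of [DS52].

## 3 Denoisers, Signal and Noise

### 3.1 Equations for Exact Denoisers

By (1), whatever the noise, the signal density satisfies
$$\hat q=0\quad\text{and}\quad\nabla\hat q\wedge\nabla\hat p=0\qquad\text{on }\Gamma(p).\tag{2}$$
The second equation is needed because $p(x)$ and $p(-x)$ have the same Fourier zeros.

Our population denoiser is defined as follows. Among all decompositions $P_Y=\mu*\phi_\sigma$ with $\phi$ centered and of identity covariance, select the $\mu$ that fits in the smallest axis-parallel cube. When this selection exists and is unique, let $\mathbf T_\infty$ be the Brenier map from $P_Y$ to $\mu$. It uses only $P_Y$ and $\sigma$.

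With data $Y_1,\dots,Y_n$, we solve (2) approximately. Fix $K_0$ and set
$$[g]_K^2=K^{-d}\sum_{k\in\mathbb Z^d}\ \sup_{\xi\in k+[0,1)^d,\ \|\xi\|\le K}|g(\xi)|^2,\qquad [g]=\max_{1\le K=2^j\le2n}[g]_K,$$
$$e_p(g)=\sup_{\xi\in\Gamma(p),\ \|\xi\|\le K_0}\big(|g(\xi)|+\|\nabla g(\xi)\wedge\nabla\hat p(\xi)\|\big),$$
$$M_p(g)=[g\mathbf 1_{\Gamma(p)}]+e_p(g)/\sqrt{\log n}.$$
Empty suprema are zero. Let $\hat q_n$ be the empirical characteristic function. Given a signal class $\mathcal K$, the estimator $p_n$ minimizes $M_p(\hat q_n)$ to within $1/n$ over a fixed countable dense subset of $\mathcal K$. It involves no model of the noise and no bandwidth.

### 3.2 Assumptions on the Signal and Noise

**Assumption 1 (Noise).** $P_Z$ belongs to the class $\mathcal N$ of all laws with mean zero and covariance $I_d$.

We use two signal classes. The first has all the smoothness required in [Lia25a].

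**Assumption 2 (Smooth Signals).** $p$ belongs to the complete metrizable space $\mathcal D$ of $C^\infty$ densities on $\mathbb R^d$ supported in $Q$.

The second consists of densities bounded below on a cube, which therefore jump at its boundary.

**Assumption 3 (Signals on a Cube).** $p$ belongs to the class $\mathcal S$ of densities on $Q$ that are positive and $C^{d+1}$ there, and whose corner function
$$F_p(\xi)=\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\;p(\epsilon/2)\,e^{\mathrm i\epsilon\cdot\xi/2}$$
has a vortex.

This is an open condition on $2^d$ numbers. Section 6 gives a simple test for it.

## 4 Exact Distributional Matching

Some signals must be excluded. If $X=X_0+\sigma Z_0$ with $P_{Z_0}\in\mathcal N$, then $Z_0$ and $Z$ can be exchanged. We therefore ask about generic signals.

### 4.1 Three or More Dimensions

**Theorem 1 (Exact Universal Denoising).** *Let $d\ge3$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal D$ such that every $p\in\mathcal G$ has $\rho(p)<\infty$ and the following property. Suppose that $\sigma<1/\rho(p)$ and*
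$$p*\phi_\sigma=\mu*\phi'_\sigma,$$
*where $\phi,\phi'\in\mathcal N$ and $\mu$ is any probability measure on a translate of $Q$. Then $\mu=p$. Consequently*
$$\mathbf T_\infty\sharp P_Y=P_X\qquad\text{for every }P_Z\in\mathcal N .$$

The noise may be skewed, heavy-tailed, discrete, or dependent across coordinates. By scaling and translation, the same procedure works for generic signals in any cube, without being told the cube.

### 4.2 One and Two Dimensions

**Theorem 2 (Impossibility).** *For each $k\ge2$ there is $r=r(d,k)$ with the following property. Let $\sigma>0$, let $\mathcal U\subset\mathcal D$ be nonempty and open, and let $\mathcal G\subset\mathcal D$ be any dense $G_\delta$ set. Suppose that $d\le2$, or that $\sigma>r/\rho(p)$ for some $p\in\mathcal U$.*

*Then there are distinct $p,p'\in\mathcal U\cap\mathcal G$, and $\phi,\phi'\in\mathcal N$ with equal finite moments up to order $k$, such that $p'*\phi_\sigma=p*\phi'_\sigma$.*

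Thus both the dimension and the noise threshold in Theorem 1 are necessary, even if finitely many noise moments are revealed. In the construction $\phi$ is symmetric, while $\phi'$ only has vanishing odd moments up to order $k$. The theorem makes no claim about exactly symmetric noise.

## 5 Denoising from Finite Samples

### 5.1 Stability

Estimation requires a quantitative form of uniqueness in (2).

**Definition 1 (Regular Signals).** A signal in $\mathcal S$ is *regular* if there are $C,K_0$ with the following property. Every $p$ in a $C^{d+1}$ neighborhood of the signal has a set $\Lambda(p)\subset\Gamma(p)$, with at most $C$ points per unit cube, such that all $u\in L^2(Q)$ with $\int u=0$ satisfy:

(i) $\|u\|_2^2\le C\sum_{\lambda\in\Lambda(p)}|\hat u(\lambda)|^2+Ce_p(\hat u)^2$.

(ii) If $d\ge3$, $\|u\|_1\le2$ and $e_p(\hat u)\le\varepsilon\le1$, then $|\hat u(\lambda)|\le C\varepsilon^{1/(C(1+\|\lambda\|)^6)}$ for all $\lambda\in\Lambda(p)$.

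**Theorem 3 (Almost Every Signal Is Regular).** *Let $d\ge2$. The regular signals are open and dense in $\mathcal S$. Their complement in $\mathcal S$ is null for every Gaussian measure with full support on $\{p\in C^{d+1}(Q):\int p=1\}$.*

For $d\ge3$ and $\sigma\le1/K_0$, letting $\varepsilon\to0$ shows that $P_Y$ identifies a regular signal among all square-integrable densities on $Q$. So on $\mathcal S$, exact recovery holds on an open set of full measure.

### 5.2 Upper Bounds

Fix an integer $\beta\ge d+2$. Let $\mathcal K$ be a bounded subset of $C^\beta(Q)$ whose closure in $C^{d+1}(Q)$ consists of regular signals. A small $C^\beta$ ball of densities around a smooth regular signal is an example. By compactness, one pair $C,K_0$ serves all of $\mathcal K$, and we use this $K_0$ in $p_n$.

**Theorem 4 (Risk).** *Let $d\ge2$ and $\Psi(K)=\min_{\|\xi\|\le K}|\psi(\xi)|$. There is $C=C(\mathcal K)$ such that the following holds for all $p\in\mathcal K$, $P_Z\in\mathcal N$, $\sigma\le1$ and $n\ge3$.*

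*(i) For every $K\in[K_0,n]$,*
$$\mathbb E\|p_n-p\|_2\le C\Big(K^{-\beta}+\frac{K^{d/2}}{\sqrt n\,\Psi(K)}+\frac{\sqrt{\log n}}{\sqrt n\,\Psi(K_0)^2}\Big).$$

*(ii) If $d\ge3$ and $\sigma\le1/K_0$, then*
$$\mathbb E\|p_n-p\|_2\le C(\log\log n/\log n)^{\beta/6}.$$

Choosing $K$ in (i), and using (1), gives two consequences.

**Corollary 1.** *For every $P_Z\in\mathcal N$,*
$$\mathbb E\|p_n-p\|_2\le C\big(n^{-\beta/(2\beta+d)}+\sigma^\beta\big).$$
*If $|\mathbb Ee^{\mathrm i\xi\cdot Z}|\ge c_0(1+\|\xi\|)^{-\alpha}$ for all $\xi$, then*
$$\mathbb E\|p_n-p\|_2\le C_{c_0,\alpha}\big(n^{-\beta/(2\beta+d)}+(\sigma^{2\alpha}/n)^{\beta/(2\beta+2\alpha+d)}\big).\tag{3}$$

In the first bound, the order in $\sigma$ is limited only by the smoothness of the signal, although no moment beyond the second is known or even finite. In the second, the estimator knows neither $\alpha$ nor $c_0$.

### 5.3 Lower Bounds

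**Theorem 5 (Minimax Lower Bounds).** *Let $d\ge1$, and let $p_0$ be a density on $Q$ with $\inf_Qp_0>\delta>0$. Suppose that $\mathcal K$ contains every $p_0+u$ with $u\in C_c^\infty(\operatorname{int}Q)$, $\int u=0$ and $\|u\|_{C^\beta}\le\delta$.*

*(i) For each $\sigma>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde p}\ \sup_{p\in\mathcal K,\ P_Z\in\mathcal N}\mathbb E\|\tilde p-p\|_2\ge c\,(\log n)^{-\beta(d-2)_+/d}.$$

*(ii) Let $\alpha$ be a positive even integer, and let the noise be known, with characteristic function $(1+\|\xi\|^2/\alpha)^{-\alpha/2}$. Then the minimax risk is at least a constant times the rate in (3), uniformly in $\sigma\le1$.*

Uniform consistency over $\mathcal N$ is therefore possible exactly when $d\ge3$. Moreover, revealing the noise law would not improve (3).

Two matters remain open. The exponents in Theorems 4(ii) and 5(i) do not match, and we give no efficient algorithm for computing $p_n$.

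## 6 Examples

For $S\subset[d]$, let $\omega_S=\sum_\epsilon p(\epsilon/2)\prod_{j\in S}\epsilon_j$. Then $F_p$ has a vortex whenever
$$\omega_S\,\omega_{S\cup\{i\}}\,\omega_{S\cup\{j\}}\,\omega_{S\cup\{i,j\}}<0\quad\text{for some }S\text{ and distinct }i,j\notin S.\tag{4}$$

To see this, set $\xi_l=0$ for $l\in S$ and $\xi_l=\pi$ for the other $l\ne i,j$. Up to a unimodular factor, $F_p$ becomes $A(e^{\mathrm i\xi_i})+e^{\mathrm i\xi_j}B(e^{\mathrm i\xi_i})$ with $A,B$ real and affine. The function $|A|^2-|B|^2$ is affine in $\cos\xi_i$, and (4) says that it has opposite signs at $0$ and $\pi$. Its simple zero in between gives a vortex.

If no $\omega_S$ vanishes, (4) fails only when $\operatorname{sgn}\omega_S=\prod_{j\in S}\operatorname{sgn}\omega_{\{j\}}$ for all $S$. This is a fraction $2^{d+1-2^d}$ of the sign patterns: $1/16$ for $d=3$ and $1/2048$ for $d=4$. For instance, $1+\frac12(x_1+x_2-x_1x_2)$ satisfies (4), so almost every density near it is regular.

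## A Proofs of Theorems

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Let $\mathcal U_r$ be the open set of $p\in\mathcal D$ for which $\hat p$ has a vortex in $B_r=\{\|\xi\|<r\}$. A probability measure $\mu$ on $Q$ *follows* $p$ if $\hat\mu=0$ and $\nabla\hat\mu\wedge\nabla\hat p=0$ at every such vortex. Let $\mathcal E_{r,j}$ be the set of $p\in\mathcal U_r$ followed by some $\mu$ at Wasserstein distance at least $1/j$ from $p$.

This set is closed in $\mathcal U_r$. Indeed, probability measures on $Q$ form a compact set, and if $p_l\to p$, then each vortex of $\hat p$ is a limit of vortices of $\hat p_l$. We show that $\mathcal E_{r,j}$ has empty interior.

*Step 1: approximation.* Take $p_0\in\mathcal U_r$. After a dilation close to the identity, it is supported in $[-s,s]^d$ with $s<\frac12$. Let $b$ be a smooth density supported in $[-\delta,\delta]^d$, where $7\delta<\frac12-s$ and $\delta$ is so small that $\hat b\ne0$ on $B_r$. For odd $N$, put
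$$h=\frac{1-2\delta}N,\qquad x_a=h\big(a-\tfrac N2\mathbf 1\big),\qquad A=\{0,N\}^d\cup\{a\in\mathbb Z^d:x_a\in[-s,s]^d\}.$$
Take $\delta$ small, and then $N$ large with $h\le\delta$. We can then approximate $p_0$ in $\mathcal D$ by $p=\nu*b\in\mathcal U_r$, where $\nu=\sum_{a\in A}c_a\delta_{x_a}$ has positive weights outside the exceptional set of Lemma 2. We use the notation of that lemma. Let $\mu$ follow $p$.

*Step 2: continuation.* Up to a common exponential factor, $\hat\nu(z)$ and $\hat\nu(-z)$ equal $P(e^{\mathrm ihz})$ and $\tilde P(e^{\mathrm ihz})$. For real $z$ they are complex conjugates. So a vortex of $\hat p$ in $B_r$ lies on $h^{-1}V$.

Near this vortex, $h^{-1}V$ is a graph over $d-2$ coordinates, and the points over real values are vortices. The entire functions $\hat\mu$ and $\nabla\hat\mu\wedge\nabla\hat\nu$ vanish at these points, hence on an open piece of $h^{-1}V$. By Lemma 2(ii), they vanish on all of $h^{-1}V$.

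*Step 3: periodization.* Write each $x$ uniquely as $t(x)+x_a$ with $t(x)\in[0,h)^d$ and $a\in\mathbb Z^d$. For Borel $E\subset[0,h)^d$, let
$$G_E(w)=\sum_a\mu(E+x_a)w^a .$$
Its exponents lie in $[-\ell,N+\ell]^d$, where $\ell=\lceil\delta/h\rceil<N/2$.

Fix $z\in h^{-1}V$. Since $\hat\mu$ vanishes on $z+\frac{2\pi}h\mathbb Z^d$, the image of $e^{\mathrm iz\cdot x}\mu(dx)$ on the torus $\mathbb R^d/h\mathbb Z^d$ is zero. The same holds for $(\tau\cdot x)e^{\mathrm iz\cdot x}\mu(dx)$ whenever $\tau\cdot\nabla\hat\nu(z)=0$. Integrating bounded functions of $t=t(x)$ against these two measures gives
$$\int\mathbf 1_E(t)e^{\mathrm iz\cdot(x-t)}d\mu=0,\qquad\int\mathbf 1_E(t)\,\tau\cdot(x-t)\,e^{\mathrm iz\cdot(x-t)}d\mu=0 .$$
Thus $G_E=0$ and $dG_E\wedge dP=0$ on $W^\circ$.

*Step 4: factorization.* Apply Lemma 2(iii) to $w^{\ell\mathbf 1}G_E$. It gives $G_E=PR_E$, where $R_E$ has exponents in $[-\ell,\ell]^d$ and depends linearly on $G_E$. Let $\varrho(E+ha)$ be the coefficient of $w^a$ in $R_E$. This defines a signed measure on $[-3\delta,3\delta]^d$ with $\mu=\nu*\varrho$.

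A corner atom of $\nu$ is more than $6\delta$ from every other atom in the sup norm. Near it, $\mu$ is a positive multiple of a translate of $\varrho$. So $\varrho$ is a probability measure, and $\mu=\nu*\varrho$ is within Wasserstein distance $4\delta\sqrt d$ of $p=\nu*b$. For small $\delta$, this shows $p\notin\mathcal E_{r,j}$.

*Step 5: conclusion.* Let $\mathcal G$ consist of the $p$ for which $\Gamma(p)$ is nonempty and consists of vortices, and which avoid the closures of all $\mathcal E_{r,j}$ with $r$ rational. By Lemma 1 and Baire's theorem, $\mathcal G$ is a dense $G_\delta$ set.

Let $p\in\mathcal G$, choose a rational $r\in(\rho(p),1/\sigma)$, and let $\mu$ be as in the theorem. By (1), $\hat\mu$ equals $\hat p$ times a $C^1$ function on $B_r$. The same holds for the translate of $\mu$ supported in $Q$. That translate follows $p$, so it equals $p$. Finally, $\mu$ and $p$ have the same mean, so $\mu=p$. ∎

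**Proof of Theorem 2.** Take $r,M,\phi$ from Lemma 3. By Lemma 1(i) or by hypothesis, we can choose $p_0\in\mathcal U$ and a centered closed ball $B$ of radius at least $r/\sigma$ such that $\Gamma(p_0)\cap B$ is a finite, possibly empty, set of interior vortices. Fix a nonzero real $b\in C_c^\infty(\{p_0>0\})$.

On a small neighborhood $\mathcal U'\subset\mathcal U$ of $p_0$, these zeros keep their number and move continuously. Moreover, $|\hat p|\ge c\min(1,\operatorname{dist}(\cdot,\Gamma(p)\cap B))$ on $B$, and $p\ge c$ on the support of $b$. Define $u_p$ by
$$\hat u_p(\xi)=\hat b(\xi)\,\|\xi\|^{2k}\prod_{\zeta\in\Gamma(p)\cap B}\|\xi-\zeta\|^{2M+2}.$$
The polynomial factor is real and even, so $u_p$ is real, nonzero, and supported in the support of $b$. For small $\delta$, the maps $\Phi_\pm(p)=p\pm\delta u_p$ send $\mathcal U'$ continuously into $\mathcal D$. Lemma 3 with $\tau=0$ gives $\Phi_+(p)*\phi_\sigma=p*\phi'_\sigma$.

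If $\Phi_\pm(p)\in\mathcal U'$, its transform has the same zeros in $B$ as $\hat p$. Hence $\Phi_+$ is a homeomorphism from $\mathcal U'\cap\Phi_+^{-1}(\mathcal U')$ onto $\mathcal U'\cap\Phi_-^{-1}(\mathcal U')$, with inverse $\Phi_-$. These open sets are nonempty for small $\delta$. By Baire's theorem, some $p\in\mathcal G$ in the first set has $p'=\Phi_+(p)\in\mathcal G$. ∎

### A.2 Proofs for Section 5

We repeatedly use the Plancherel–Pólya inequality: for $u\in L^2(Q)$,
$$\sum_{k\in\mathbb Z^d}\ \sup_{z\in\mathbb C^d,\ \|z-k\|_\infty\le2}\big(|\hat u(z)|^2+\|\nabla\hat u(z)\|^2\big)\le C\|u\|_2^2.\tag{5}$$

**Proof of Theorem 3.** Let $E(z)=e^{\mathrm i\sum_jz_j/2}$ and $f_p(z)=\hat p(z)\prod_j(\mathrm iz_j)$. Integrating by parts once in each variable gives $f_p=\sum_{J\subset[d]}f_p^J$, where
$$f_p^J(z)=(-1)^{|J|}\sum_{\epsilon\in\{\pm1\}^{J^c}}\ \prod_{j\notin J}\epsilon_je^{\mathrm i\epsilon_jz_j/2}\int\partial_Jp(x_J,\epsilon/2)\,e^{\mathrm iz_J\cdot x_J}dx_J .$$
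Here $f_p^\emptyset=F_p$. One more integration by parts shows that, when all $\operatorname{Im}z_l\ge-M$,
$$|E(z)f_p^J(\pm z)|\le C_M\|p\|_{C^{d+1}}/|z_j|\qquad(j\in J).\tag{6}$$
Also $E(z)F_p(z)=P(e^{\mathrm iz})$ and $E(z)F_p(-z)=\tilde P(e^{\mathrm iz})$, in the notation of Lemma 2 with $N=1$. The coefficients of $P$ are the corner values of $p$, with signs.

*Step 1: generic corner values.* We claim that for Lebesgue-almost every corner vector allowed by Assumption 3, $F_p$ has a vortex at which no partial derivative vanishes. The failure set is semialgebraic, so it suffices to show that it has empty interior.

Assume $P\ne0$ on $\{\pm1\}^d$, let $\theta$ be a vortex, and put $w^0=e^{\mathrm i\theta}$. Since $P$ is real and affine in each variable, at least two coordinates of $w^0$ are nonreal. So for each $i$ there are $j\ne i$ and real $s,t$ with $w_i^0=s+tw_j^0$. Adding a small multiple of $w_i-s-tw_j$ to $P$ keeps the vortex and changes its $i$-th partial derivative. Doing this for each $i$ proves the claim.

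Fix $p_0\in\mathcal S$ with such a vortex $\theta$. If $d\ge3$, assume also that its corner values satisfy Lemma 2. The excluded signals form a Gaussian null set. By separability, it suffices to show that almost every density near $p_0$ is regular. Openness holds by definition, and density follows from full measure.

*Step 2: the sample points.* For each $i$, choose $j$ such that $\partial_iF_{p_0}(\theta)$ and $\partial_jF_{p_0}(\theta)$ are independent over $\mathbb R$. We describe the construction for $(i,j)=(1,2)$, and let $\Lambda(p)$ be the union over $i$.

For small $\gamma>0$, let $\Theta''=\prod_{l\ge3}\{\theta_l,\theta_l+\gamma,\theta_l+2\gamma\}$. For $\xi''\in\Theta''$, the function $F_{p_0}(\cdot,\cdot,\xi'')$ still has a vortex. It is bilinear in the vectors $(\sin\frac{\xi_l}2,\cos\frac{\xi_l}2)$, $l=1,2$. By Lemma 5 it has exactly two zeros modulo $2\pi$. Both are vortices, and they differ in each coordinate. Let $\Theta$ be the resulting set of $2\cdot3^{d-2}$ points.

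Let $p^*$ be the multi-affine function with the corner values of $p_0$. Let $U\subset C^{d+1}(Q)$ be the intersection of a fixed open ball containing $p_0$ and $p^*$ with the set where the corner values are at distance less than $\varepsilon_0$ from those of $p_0$. Choose $r$ small, then $\varepsilon_0$ small and $R$ large. All requirements on these constants below depend only on $p_0$.

Let $p\in U$, $\vartheta\in\Theta$, and $k\in\mathbb Z^d$ with all $|k_l|\ge R$. By (6) and the implicit function theorem, the system $f_p(z)=f_p(-z)=0$ has exactly one solution $\lambda$ within $r$ of $\vartheta+2\pi k$ that shares its last $d-2$ coordinates. This solution is holomorphic in $p$ on a complex neighborhood of $U$ that does not depend on $k$. For real $p$ it is real, because $f_p(-z)=\overline{f_p(\bar z)}$. These are the sample points.

Define
$$S_pu=(\hat u(\lambda))_\lambda,\qquad A_pu=\big(\hat u(\lambda),\ \nabla\hat u(\lambda)\wedge\nabla f_p(\lambda)\big)_\lambda .$$
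By (5), these operators from $L^2(Q)$ to $\ell^2$ are uniformly bounded. Their entries are holomorphic in $p$, so they are analytic in operator norm.

*Step 3: stability up to finite rank.* Let $\Pi^i_L$ be the projection onto trigonometric polynomials of degree at most $L$ in $x_i$. We claim that for each $p\in U$ and $\delta>0$, and all large $L$,
$$\|(1-\Pi_L^1)u\|_2\le C\|S_pu\|+\delta\|u\|_2 .\tag{7}$$

The function $\sum_{J\not\ni1}f_p^J$ changes sign under $\xi_1\mapsto\xi_1+2\pi$. Applying Step 2 to it gives zeros
$$(t_\kappa+2\pi k_1,\ \eta_\kappa),\qquad\kappa=(\vartheta,k_2,\dots,k_d),$$
with $t_\kappa$ bounded. By (6), each is within $C/|k_1|$ of the corresponding sample point.

Put $u_\kappa(x_1)=\int u(x_1,x')e^{\mathrm i\eta_\kappa\cdot x'}dx'$. Apply Lemma 4 in the second variable, and then in each later variable. Together with (5), this gives
$$c\|u\|_2^2\le\sum_\kappa\|u_\kappa\|_2^2\le C\|u\|_2^2.\tag{8}$$

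Expand $u_\kappa$ in the orthonormal basis $e^{-\mathrm i(t_\kappa+2\pi k_1)x_1}$, $k_1\in\mathbb Z$. For $m\ge R$, let $u_\kappa^>$ be the part with $|k_1|\ge m$. By (5),
$$\sum_\kappa\|u_\kappa^>\|_2^2\le2\|S_pu\|^2+Cm^{-2}\|u\|_2^2 .$$
The remaining part has bounded frequencies. So for large $L$, uniformly in $\kappa$,
$$\|(1-\Pi^1_L)(u_\kappa-u_\kappa^>)\|_2\le m^{-1}\|u_\kappa\|_2 .$$
Applying (8) to $(1-\Pi_L^1)u$ and taking $m$ large proves (7).

The same estimate holds in each variable. Summing these estimates gives
$$\|u\|_2\le C\|S_pu\|+C\|\Pi_L^1\cdots\Pi_L^du\|_2 .$$
The last operator has finite rank. Hence $S_p$ and $A_p$ have closed range and finite-dimensional kernel.

*Step 4: the kernel is almost always trivial.* Suppose $A_{p^*}u=0$. Fix $\xi''\in\Theta''+2\pi k''$ with all $|k''_l|\ge R$. The function $\hat p^*(\cdot,\cdot,\xi'')$ has the form in Lemma 6. There are two sample points per period cell, so they include all its real zeros with both coordinates large. By Lemma 6, $\hat u(\cdot,\cdot,\xi'')$ is a multiple of it.

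Thus $\hat p^*\partial_1\hat u-\hat u\,\partial_1\hat p^*$ vanishes at all these $\xi''$. In each variable $\xi_l$, $l\ge3$, it has exponential type at most $1$ and three zeros per period $2\pi$. By Jensen's formula it vanishes identically. The same holds with $\partial_i$ for every $i$, so $u$ is a multiple of $p^*$. Since $\int p^*>0$, the operator $A_{p^*}$ is injective on $L^2_0=\{u:\int u=0\}$.

Restrict $A_p$ to $L_0^2$. Then $A_p^*A_p$ is an analytic family of self-adjoint Fredholm operators on the connected set $U$, invertible at $p^*$. Locally it fails to be invertible exactly where an analytic Schur-complement determinant vanishes. By connectedness, the failure set has empty interior. It is invariant under scalings close to $1$, so it also has empty interior in the hyperplane $\int p=1$.

The zero set of a nonzero analytic function is Gaussian null. Indeed, it is covered by countably many sets $\{g=0,\ \partial_vg\ne0\}$, with $g$ an iterated derivative and $v$ a Cameron–Martin vector. Each such set meets every line parallel to $v$ in a countable set.

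So $A_p$ is injective on $L^2_0$ for almost every $p$. For such $p$, finitely many of the wedge conditions separate the points of $\ker S_p\cap L_0^2$. Adding them to $S_p$ gives an operator that is bounded below, and this persists near $p$. At a zero, $\nabla f_p=\prod_j(\mathrm i\xi_j)\nabla\hat p$. This proves Definition 1(i) for large $K_0$.

*Step 5: propagation of smallness.* Let $d\ge3$. Let $V$ be the connected manifold of Lemma 2 for $p_0$, and let $V_p=\{f_p(z)=f_p(-z)=0\}$. Put $g=E\hat u/C$, so that $|g|\le1$ where all $\operatorname{Im}z_l\ge-M$. Here $M$ is fixed large enough to cover the sets used below. We move a bound $|g|\le\varepsilon$ along $V_p$ in two ways.

*Short moves.* Near each of its points, $V$ is a graph over a polydisc in $d-2$ coordinates. This remains true for uniformly small perturbations of its equations. By Hadamard's three-circle theorem, a bound $\varepsilon$ on a fixed smaller polydisc gives a bound $\varepsilon^c$ on any fixed compact part of the chart.

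Any two points of $V$ are joined by a finite chain of overlapping charts. By (6), $V_p-2\pi k$ is a small perturbation of $V$ along that chain when all $|k_l|\ge R$. So for any two points $v,v'$ in a fixed finite subset of $V$, a bound $\varepsilon$ on $V_p$ near $v+2\pi k$ gives a bound $\varepsilon^c$ near $v'+2\pi k$. The constant $c$ does not depend on $k$ or $p$.

*Long moves.* Fix a pair $\{i,j\}$ with complement $J$. Let $(e^{\mathrm i\zeta_i},e^{\mathrm i\zeta_j})$ be the zero given by Lemma 2(i), and let $\mathbb H=\{\operatorname{Im}z>T\}$ with $T$ large and fixed. For $z_J\in\mathbb H^J$, all $e^{\mathrm iz_l}$ and $1/z_l$ with $l\in J$ are small. So by (6), if $|k_i|,|k_j|\ge R$, the part of $V_p$ with $(z_i,z_j)$ near $(\zeta_i,\zeta_j)+2\pi(k_i,k_j)$ is a graph over all of $\mathbb H^J$.

Let $v_{ij}$ be the point of the corresponding graph in $V$ over $\mathrm i(T+1)\mathbf 1$. Suppose $|g|\le\varepsilon$ near $v_{ij}+2\pi k$. Let $k'$ agree with $k$ in coordinates $i,j$, with $\|k-k'\|\le K$. Map $\mathbb H^J$ conformally onto the unit polydisc, sending the starting point to $0$. The points near $v_{ij}+2\pi k'$ then have sup norm at most $1-c/K^2$. The three-circle theorem gives $|g|\le\varepsilon^{c/K^2}$ there.

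*Conclusion.* Choose $K_0$ so that the chart at $\theta+2\pi R\mathbf 1$ lies in the ball of radius $K_0$. Its real points belong to $\Gamma(p)$, so $|g|\le\varepsilon$ on them. The two-constants theorem, applied one variable at a time, gives $|g|\le\varepsilon^c$ on a complex piece of the chart.

Now make three long moves, with the pairs $\{1,2\},\{2,3\},\{1,3\}$, separated by short moves. They change $R\mathbf 1$ into any $k$ with all $|k_l|\ge R$. A last short move reaches the sample point $\lambda$. The total exponent is at least $c(1+\|\lambda\|)^{-6}$, which proves Definition 1(ii). ∎

**Proof of Theorem 4.** Each $M_{p'}$ is a seminorm. By (1), $M_{p'}(\hat q)\to0$ as $p'\to p$. The definition of $p_n$ and Lemma 7 therefore give
$$M_{p_n}(\hat q)\le\Delta:=2\sup_{p'}M_{p'}(\hat q_n-\hat q)+1/n,\qquad\mathbb E\Delta\le C/\sqrt n .$$
Let $u=p-p_n$. On $\Gamma(p_n)$, wherever $\psi\ne0$, we have $\hat u=\hat q/\psi$ and $\nabla\hat u\wedge\nabla\hat p_n=\nabla(\hat q/\psi)\wedge\nabla\hat p_n$. Hence, with sums over $\Lambda(p_n)$,
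$$\sum_{\|\lambda\|\le K}|\hat u(\lambda)|^2\le\frac{CK^d\Delta^2}{\Psi(K)^2},\qquad e_{p_n}(\hat u)\le\frac{C\sqrt{\log n}\,\Delta}{\Psi(K_0)^2}.\tag{9}$$

For the remaining terms we may assume $K\ge2\sqrt d$. The Sobolev inequality on unit cubes bounds their sum by
$$C\sum_{a\in\{0,1\}^d}\int_{\|\xi\|>K/2}|\widehat{x^au}|^2 .$$
Integrate by parts in the variable with the largest frequency, and use the trace inequality $\|u\|^2_{L^2(\partial Q)}\le C\|u\|_2\|u\|_{H^1(Q)}$. This gives
$$\sum_{\|\lambda\|>K}|\hat u(\lambda)|^2\le C(t+t^2)\|u\|_2^2,\qquad t=\frac{\|u\|_{H^1(Q)}}{K\|u\|_2}.$$
Since $u$ is bounded in $H^\beta(Q)$, interpolation gives $t\le C(K^\beta\|u\|_2)^{-1/\beta}$. So either $\|u\|_2\le CK^{-\beta}$, or these terms can be absorbed in Definition 1(i). In both cases
$$\|u\|_2\le CK^{-\beta}+C\Big(\sum_{\|\lambda\|\le K}|\hat u(\lambda)|^2\Big)^{1/2}+Ce_{p_n}(\hat u).\tag{10}$$
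Together with (9), this proves (i).

For (ii), (1) gives $\Psi(K_0)\ge\frac12$. So $e_{p_n}(\hat u)\le n^{-1/4}$ outside an event of probability at most $Cn^{-1/5}$. By Definition 1(ii), the middle term of (10) is then at most $CK^{d/2}\exp(-cK^{-6}\log n)$. Take $K^6=c'\log n/\log\log n$ with $c'$ small. On the exceptional event, $\|u\|_2$ is bounded. ∎

**Proof of Theorem 5.** Let $b$ be a nonzero smooth function supported in $Q$ whose moments up to order $2$ vanish. Let $b_l=b((\cdot-x_l)/h)$, for $l\le m\asymp h^{-d}$, have disjoint supports in $\frac12Q$.

(i) Use Lemma 3 with $k=2$ and $\tau=c/n$. By Lemma 1(i), there is $p$ within $\delta/2$ of $p_0$ whose Fourier zeros near the ball $B$ of Lemma 3 are all vortices. Cover these zeros by finitely many analytic charts $\gamma([-1,1]^{d-2})$, each extending boundedly and holomorphically to the polydisc of radius $2$. There are no charts if $d=1$.

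Let $u=\delta'h^\beta\sum_la_lb_l$ with $|a_l|\le1$. Require that each $(\partial^\nu\hat u)\circ\gamma$, $|\nu|\le M$, vanish at $0$ to order $L=\lceil(M+1)\log_2(1/\tau)\rceil$. These are $O((\log n)^{(d-2)_+})$ real linear conditions. Choose $m$ of that order, and at least twice their number. An extreme point of the feasible set has at least $m/2$ coordinates equal to $\pm1$. For this choice,
$$\|u\|_2\ge c\delta'(\log n)^{-\beta(d-2)_+/d}.$$

By the Schwarz lemma, $|\partial^\nu\hat u|\le C\delta'\tau^{M+1}$ on the charts. Where $|\hat p|$ is small in $B$, the distance to the charts is at most $C|\hat p|$. Taylor's formula then gives the hypothesis of Lemma 3 for small $\delta'$. The laws of $Y$ under $(p+u,\phi)$ and $(p,\phi')$ are within $1/(2n)$ in total variation. Le Cam's two-point bound finishes the proof.

(ii) Put $u_l=a(1-\sigma^2\Delta/\alpha)^{\alpha/2}b_l$, where $\Delta$ is now the Laplacian and $a=ch^\beta(1+\sigma/h)^{-\alpha}$. Then $\|u_l\|_{C^\beta}\le\delta$, $\|u_l\|_2\ge c'h^{\beta+d/2}$, and $u_l*\phi_\sigma=ab_l$.

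The densities of $Y$ under $p_0+\sum_l\pm u_l$ are bounded below on $\frac12Q$. So neighboring hypotheses have chi-square divergence at most $Ca^2h^d$. Choose $h$ with $na^2h^d$ a small constant. Assouad's lemma gives the lower bound $ch^\beta$, which is the rate in (3). ∎

## B Supporting Lemmas

**Lemma 1.** *(i) Let $p$ be a density on $Q$ that is bounded below on an open ball $O$, and let $K>0$. There are arbitrarily $C^\infty$-small $u\in C_c^\infty(O)$ with $\int u=0$ such that all zeros of $\hat p+\hat u$ in $\|\xi\|\le K$ are vortices. For $d=1$, this means there are no such zeros.*

*(ii) If $d\ge2$, the $p\in\mathcal D$ for which $\hat p$ has a vortex form a dense open set.*

*Proof.* (i) A density on $Q$ has no Fourier zero in $\|\xi\|\le d^{-1/2}$. For $\xi\ne0$, the functions $1,\cos(\xi\cdot x),\sin(\xi\cdot x)$ are independent on $O$. So $u\mapsto\hat u(\xi)$ maps the admissible $u$ onto $\mathbb C$. By compactness, a finite-dimensional space of $u$ suffices for all $d^{-1/2}\le\|\xi\|\le K+1$. Apply the parametric form of Sard's theorem.

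(ii) Openness is clear. Let $b=(\partial_1+\mathrm i\partial_2)b_0$, where $b_0$ is a smooth density supported in $\{p>0\}$. Then $\hat b$ has a vortex at $0$. Put
$$p_\omega=p+2\|\omega\|^{-k-1}\operatorname{Re}(be^{-\mathrm i\omega\cdot x}).$$
As $\omega\to\infty$, we have $p_\omega\to p$ in $C^k$, and $\|\omega\|^{k+1}\hat p_\omega(\omega+\cdot)\to\hat b$ locally in $C^1$. So $\hat p_\omega$ has a vortex for large $\omega$. Normalize $p_\omega$, and note that $k$ is arbitrary. ∎

For the next lemma, let $d\ge3$ and $N=2m+1$. Let $A\subset\{0,\dots,N\}^d$ be invariant under $a\mapsto N\mathbf 1-a$ and contain $\{0,N\}^d\cup\{m,m+1\}^d$. For $c\in\mathbb C^A$, put
$$P=\sum_ac_aw^a,\qquad\tilde P=\sum_ac_aw^{N\mathbf 1-a}.$$
Let $W\subset(\mathbb P^1)^d$ be their common zero set, as forms of degree $N$ in each variable. Let $W^\circ$ be the set of points of $W\cap(\mathbb C^*)^d$ where $dP$ and $d\tilde P$ are independent. Let $V=\{z:e^{\mathrm iz}\in W^\circ\}$.

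**Lemma 2.** *The following hold for $c$ outside a proper algebraic cone.*

*(i) For each $i\ne j$, the restrictions of $P,\tilde P$ to $\{w_l=0,\ l\ne i,j\}$ have a transversal common zero in $(\mathbb C^*)^2$.*

*(ii) $V$ is a connected complex manifold of dimension $d-2$.*

*(iii) Let $G$ have degree at most $D<2N$ in each variable, with $G=0$ and $dG\wedge dP=0$ on $W^\circ$. Then $G=PR$, where $R$ has degree at most $D-N$ in each variable.*

*Proof.* We use Bertini's theorem [Jou83, Théorème 6.3]. On a smooth irreducible variety, a general member of a base-point-free linear system whose map has image of dimension at least $2$ is smooth and irreducible.

The polynomials $P\pm\tilde P$ range independently over two linear systems $L_\pm$. These contain
$$w^{m\mathbf 1}\prod_{j\in S}(1-w_j)\prod_{j\notin S}(1+w_j),$$
for $|S|$ even and odd respectively. On $\Omega=(\mathbb C\setminus\{0,\pm1\})^d$, both systems are therefore free of base points. With $t_j=(1-w_j)/(1+w_j)$, the ratios in either system include all $t_it_j$, $i\ne j$. Since $d\ge3$, these determine $t$ up to sign, so both maps have finite fibers.

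Apply Bertini's theorem to $L_+$ on $\Omega$. Then apply it to $L_-$ on the resulting hypersurface, which has dimension $d-1\ge2$. So $W\cap\Omega$ is a transversal, irreducible intersection for a dense set of $c$. This property is constructible, so it holds for general $c$.

Now consider the example $P=\prod_l(w_l^N-2)$. It satisfies (i), and its $W$ meets each divisor $\{w_j=v\}$, $v\in\{0,\pm1,\infty\}$, in dimension at most $d-3$. Both properties are open and constructible, so they hold for general $c$. Every component of $W$ has dimension at least $d-2$, and therefore meets $\Omega$. Thus $W$ is irreducible, and $W^\circ$ is connected and dense in it.

Near a point given by (i), $W$ is a graph over the small coordinates $w_l$, $l\ne i,j$. Circling one $w_l$ around $0$ gives a loop in $W^\circ$ whose winding vector is the $l$-th unit vector. These loops generate $\pi_1((\mathbb C^*)^d)$, which proves (ii).

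For (iii), $P$ and $\tilde P$ are part of a coordinate system at each point of $W^\circ$. There the hypothesis says that $G\in(P,\tilde P^2)$. The ideal sheaf $\mathcal I=(P,\tilde P^2)$ defines a complete intersection, which has no embedded components. So $G$ is a global section of $\mathcal I(D)$, where all twists are equal in the $d$ variables. Consider the Koszul sequence
$$0\to\mathcal O(D-3N)\to\mathcal O(D-N)\oplus\mathcal O(D-2N)\to\mathcal I(D)\to0 .$$
By the Künneth formula, $H^1(\mathcal O(j))=0$ for all $j$. Hence $G=PR+\tilde P^2R'$ with global sections $R,R'$. Since $D-2N<0$, we have $R'=0$. ∎

**Lemma 3.** *For $k\ge2$ there are $r$, $M$ and a symmetric $\phi\in\mathcal N$, and for each $\sigma$ there are $\delta_0,C>0$, with the following property. Let $p$ be a density on $Q$. Let $u\in L^1(Q)$ be real, with vanishing moments up to order $k$. Suppose that $0\le\tau\le1$ and*
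$$|\partial^\nu\hat u|\le\delta_0(\tau+|\hat p|)^{M+1-|\nu|}\quad\text{on }B=\{\|\xi\|\le r/\sigma\},\qquad|\nu|\le M.$$
*Then some $\phi'\in\mathcal N$, with the same moments as $\phi$ up to order $k$, satisfies*
$$\|(p+u)*\phi_\sigma-p*\phi'_\sigma\|_1\le C\tau.$$

*Proof.* The function $\sum_{j=-1}^1\operatorname{sinc}^{2k}(t+j\pi/2)$ is even and comparable to $(1+|t|)^{-2k}$, and its Fourier transform has compact support. Normalize and rescale it to a density of variance one, and let $\phi$ be the $d$-fold product. Then
$$\phi_\sigma(y-x)\le C\phi_\sigma(y)(1+\|x\|)^{2kd}.$$
Choose $r$ so that $\hat\phi$ is supported in $\|\xi\|\le r/2$, and put $M=2kd+d+1$.

Let $\kappa\in C_c^\infty(B)$ be real and even, and equal to $1$ on $\frac12B$. Let $\chi$ be a smooth radial function on $\mathbb C$ that is $0$ for $|w|\le1$ and $1$ for $|w|\ge2$. For $\tau>0$, define real functions $v,v'$ by
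$$\hat v=\kappa\,\chi(\hat p/\tau)\,\hat u/\hat p,\qquad\hat v'=\kappa\,(1-\chi(\hat p/\tau))\,\hat u .$$
The Leibniz rule gives $\|\hat v\|_{C^M}\le C\delta_0$ and $\|\hat v'\|_{C^M}\le C\tau$. Hence $|v(x)|\le C\delta_0(1+\|x\|)^{-M}$ and $\|v'\|_1\le C\tau$.

It follows that $|\phi_\sigma*v|\le C\delta_0\phi_\sigma$. So $\phi'_\sigma=\phi_\sigma+\phi_\sigma*v$ is nonnegative for small $\delta_0$. It has the required moments, because the derivatives of $\hat v$ up to order $k$ vanish at $0$. Finally,
$$(p+u)*\phi_\sigma-p*\phi'_\sigma=\phi_\sigma*v'.$$
For $\tau=0$, let $\tau\downarrow0$ and use dominated convergence. ∎

**Lemma 4.** *Let $s_1\not\equiv s_2\pmod{2\pi}$. For small $r$ and any $R$, there is $C$ such that*
$$\|v\|_2^2\le C\sum_{m=1,2}\sum_{|k|\ge R}|\hat v(\eta_{m,k})|^2$$
*for all $v\in L^2[-\frac12,\frac12]$ and all real $\eta_{m,k}$ with $|\eta_{m,k}-s_m-2\pi k|\le r$.*

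*Proof.* Otherwise there are unit vectors $v_l$ and admissible point sets for which the sum tends to $0$. Pass to a subsequence along which $v_l$ converges weakly to some $v$ and each point converges. Then $\hat v$ has exponential type at most $\frac12$ and two zeros per period $2\pi$. By Jensen's formula, $v=0$.

So the sum still tends to $0$ after we add the points $s_1+2\pi k$, $|k|<R$. But by Parseval's identity and (5), the completed family with $m=1$ contributes at least $(1-Cr)^2$. This is a contradiction. ∎

**Lemma 5.** *Let $B$ be a complex-valued bilinear form on $\mathbb R^2\times\mathbb R^2$ with a vortex on $\mathbb{RP}^1\times\mathbb{RP}^1$. Then*
$$B=c\,a_1b_2+c'a_2b_1,$$
*where $(a_1,a_2)$ and $(b_1,b_2)$ are bases of real linear forms, and $c,c'$ are independent over $\mathbb R$. The zeros of $B$ are the two vortices $\{a_m=b_m=0\}$, $m=1,2$.*

*Proof.* Place the vortex at $a_1=b_1=0$. Then $B=ca_1b_2+c'a_2b_1+c''a_1b_1$, with $c,c'$ independent over $\mathbb R$. Write $c''=sc+tc'$ with $s,t$ real. Replace $b_2$ by $b_2+sb_1$, and $a_2$ by $a_2+ta_1$. ∎

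**Lemma 6.** *Let $s(z)=2\sin(z/2)/z$. Let $h(x,y)$ be a complex bilinear form in $(s,s')(x)$ and $(s,s')(y)$ that has a vortex. Then the real zeros of $h$ with both coordinates large are asymptotic to two cosets of $2\pi\mathbb Z^2$, with one zero per lattice point.*

*Let $g$ be the Fourier transform of a function in $L^2([-\frac12,\frac12]^2)$. If $g=0$ and $\nabla g\wedge\nabla h=0$ at all those zeros, then $g$ is a constant multiple of $h$.*

*Proof.* By Lemma 5,
$$h=c\,a_1(x)b_2(y)+c'a_2(x)b_1(y),$$
where each of $(a_1,a_2)$ and $(b_1,b_2)$ is a basis of the real span of $s,s'$. The zeros of $s$ are simple, so neither pair has a common zero. Each of these four functions, multiplied by $z$, has the form
$$C\sin\frac{z-\tau}2+O\big(e^{|\operatorname{Im}z|/2}/|z|\big),\qquad C\ne0,$$
with distinct $\tau$ modulo $2\pi$ within each pair. By Rouché's theorem, its large zeros are real and simple, with one near each $\tau+2\pi k$. This proves the first claim.

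Let $\varpi$ be a polynomial that vanishes, with multiplicity, at the remaining zeros of the four functions. Suppose $v\in L^2[-\frac12,\frac12]$ and $\hat v$ vanishes at the large zeros of $a_m$. Then $\varpi\hat v/a_m$ is entire, and polynomially bounded on circles that avoid the zeros. So $\hat v$ lies in
$$E_m=(a_m/\varpi)\,\mathbb C[z]_{\le D},\qquad D=\deg\varpi+1.$$
The analogous statement holds for $b_m$. The sum $E_1+E_2$ is direct, because $a_1/a_2$ is not rational.

Thus $g(\cdot,y)\in E_m$ at the large zeros $y$ of $b_m$. By Lemma 4, these two sets of zeros together form a uniqueness set. Applying finite combinations of point evaluations that annihilate $E_1\oplus E_2$, we find $g(\cdot,y)\in E_1\oplus E_2$ for all $y$.

The coefficients in this decomposition are also finite combinations of point evaluations, so they are Fourier transforms in $y$. Those of $E_1$ vanish at the large zeros of $b_2$, and those of $E_2$ at the large zeros of $b_1$. Therefore
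$$g=R_1\,c\,a_1b_2+R_2\,c'a_2b_1,$$
where $R_1,R_2$ are polynomials divided by $\varpi(x)\varpi(y)$.

At the large zeros with $a_1=b_1=0$, we have $\partial_xg=R_1\partial_xh$ and $\partial_yg=R_2\partial_yh$, and $\partial_xh\,\partial_yh\ne0$. The wedge condition gives $R_1=R_2$ on a product of two infinite sets, hence everywhere. So $g=R_1h$.

The function $h$ vanishes identically on no coordinate line, so $R_1$ is a polynomial. For fixed real $y$, $g(x,y)\to0$ as $x\to\infty$, while $xh(x,y)$ does not tend to $0$. Hence $R_1$ does not depend on $x$. By symmetry, it is constant. ∎

**Lemma 7.** *Uniformly over $p\in\mathcal K$, $P_Z\in\mathcal N$ and $\sigma\le1$,*
$$\mathbb E[\hat q_n-\hat q]\le\frac C{\sqrt n},\qquad\mathbb E\sup_{\|\xi\|\le K_0}\big(|\hat q_n-\hat q|+\|\nabla\hat q_n-\nabla\hat q\|\big)\le C\sqrt{\frac{\log n}n},$$
*where $[\cdot]$ is the seminorm of Section 3.1.*

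*Proof.* We have $\mathbb E\|Y\|^2\le C$. For the second bound, passing to an $n^{-1/2}$-net costs at most $C/\sqrt n$ in expectation. On the net, symmetrize and apply Hoeffding's maximal inequality conditionally on the data.

For the first bound, $\xi\mapsto e^{\mathrm i\xi\cdot y}$ is $\|y\|$-Lipschitz. Symmetrization and Dudley's bound give $\mathbb E\sup|\hat q_n-\hat q|^2\le C/n$ on every unit cube. So $S_K=\sqrt n\,[\hat q_n-\hat q]_K$ satisfies $\mathbb ES_K\le C$.

The variable $S_K$ is the supremum of the empirical process over the functions
$$f(y)=K^{-d/2}\operatorname{Re}\sum_ka_ke^{\mathrm i\xi_k\cdot y},$$
where $\|a\|_2\le1$, $\|\xi_k\|\le K$, and each unit cube contains at most one $\xi_k$. These functions satisfy $|f|\le C$. Conditioning on $Z$ and using the dual form of (5) gives $\mathbb Ef(Y)^2\le CK^{-d}$.

For centered functions bounded by $1$, the supremum $T=\sup_f\sum_lf(Y_l)$ satisfies $\operatorname{Var}T\le2\mathbb ET+n\sup_f\mathbb Ef^2$ [BLM13, Chapter 11]. Hence $\operatorname{Var}S_K\le C(K^{-d}+n^{-1/2})$. The sum of these variances over dyadic $K\le2n$ is bounded, and so $\mathbb E\max_KS_K\le C$. ∎
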